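# Weiszfeld's algorithm and the $L_1$-depth in an arbitrary norm

Claude

*Autonomous unpublished manuscript*

The modified Weiszfeld algorithm of Vardi and Zhang, and their formula for the $L_1$-depth, make sense for a finite weighted data cloud in any real normed space. The algorithm then need not reduce the sum of distances. We prove three results in this setting: (*i*) no step lowers the depth, and from every starting point the iterates converge to a point of depth one; (*ii*) if the step is multiplied by a constant $\lambda>0$, this convergence holds for all norms, data and starting points exactly when $1/2\le\lambda\le1$; and (*iii*) for $\varepsilon$ at most the smallest normalized weight, $O(\varepsilon^{-1}\{1+\log(\ell/\delta)\})$ steps either raise the depth above $1-\varepsilon$ or reduce the distance to the limit from $\ell$ to $\delta$, unless an iterate misses a data point by less than $\delta$. The constant in (*iii*) is absolute, and the order is optimal in every normed space.

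## 1. Introduction

Weiszfeld's algorithm (1) replaces a point by the average of the data, weighted by their reciprocal distances from that point. Vardi and Zhang (2) modified the step at the data points and proved convergence to the $L_1$-median from every start. They also derived a depth function from this median, and closed by suggesting that the Euclidean norm be replaced throughout by a data-dependent ellipsoidal one. We ask what happens if it is replaced by an *arbitrary* norm, with the formulas left unchanged.

The classical theory treats the algorithm as a descent method for the sum of Euclidean distances. Kuhn (3) proved convergence when the iterates avoid the data, and Katz (4) found the local rates. Ostresh (5) allowed steps up to twice as long and also gave a rule for leaving data points. Beck and Sabach (6) showed that the distance to the median does not increase and obtained a nonasymptotic $O(1/n)$ bound with a data-dependent constant. Faster Euclidean methods of a different kind are known (7).

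Other norms arise in location theory and in robust estimation (8). The usual response is to keep the sum of distances and change the algorithm. For $\ell_p$-norms, the resulting coordinatewise iteration converges when $1\le p\le2$ and singular points are avoided, but it can fail for larger $p$ (9, 10).

We keep the algorithm instead. The descent argument is then lost, because one step can nearly double the sum of distances. It turns out that the depth of ref. 2 takes over the role of the cost function. In the Euclidean case, this says that the length of the gradient never increases along Weiszfeld's iterates, which to our knowledge has not been observed before.

Section 2 states the monotonicity and convergence results, and Section 3 bounds the number of steps. Section 4 gives examples showing sharpness. The remaining proofs are in Sections 5 and 6.

## 2. The Sign Median

Let $x_1,\dots,x_m$, $m\ge2$, be distinct points of a real normed space of any dimension, with positive weights $f_1,\dots,f_m$ summing to one. Put $d_i(y)=\|x_i-y\|$. Let $f(y)=f_k$ if $y=x_k$, and $f(y)=0$ if $y$ is not a data point. Define

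$$C(y)=\sum_i f_id_i(y),\qquad A(y)=\sum_{x_i\ne y}\frac{f_i}{d_i(y)},\qquad R(y)=\sum_{x_i\ne y}f_i\,\frac{x_i-y}{d_i(y)}. \qquad [2.1]$$

We call $M$ a *sign median* if the unit vectors from $M$ to the data are in balance:

$$\|R(M)\|\le f(M). \qquad [2.2]$$

For the Euclidean norm, **2.2** characterizes the minimizers of $C$ (3). For other norms it need not.

The depth of $y$ in the sense of ref. 2 is one minus the least mass that must be added at $y$ to make it a median. Adding mass $w$ makes $y$ a sign median iff $\|R(y)\|\le f(y)+w$. The depth is therefore

$$D(y)=1-\rho(y),\qquad \rho(y)=\{\|R(y)\|-f(y)\}^+ . \qquad [2.3]$$

This is the $L_1$-depth formula of ref. 2, read in the given norm.

**The Algorithm.** The map of Vardi and Zhang is

$$T(y)=y+\left(1-\frac{f(y)}{\|R(y)\|}\right)^{+}\frac{R(y)}{A(y)}, \qquad [2.4]$$

with $T(y)=y$ when $R(y)=0$. Off the data, $T(y)$ is Weiszfeld's weighted average. In all cases it lies in the convex hull of the data. The fixed points of $T$ are exactly the sign medians. For $\lambda>0$, put $T_\lambda(y)=y+\lambda\{T(y)-y\}$.

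**Monotonicity of the Depth.** If $0<\lambda\le1$ and $y$ is not a sign median, then

$$D(T_\lambda(y))\ge D(y),\quad\text{and equality implies}\quad C(T_\lambda(y))<C(y). \qquad [2.5]$$

Equality cannot occur if the norm is strictly convex and the data are not collinear.

In particular, a depth region $\{D\ge t\}$ that contains $y$ contains the whole segment from $y$ to $T(y)$.

**Monotonicity of the Distance.** Let $\gamma=\min|\pm f_1\pm\cdots\pm f_m|$, the minimum being over all choices of signs. For every sign median $M$ and every $y$,

$$\|T(y)-M\|\le\left(1-\gamma\,\frac{\min_i d_i(y)}{\max_i d_i(y)}\right)\|y-M\|. \qquad [2.6]$$

**Convergence Theorem.** If $1/2\le\lambda\le1$, then for every norm, every data cloud and every $y$,

$$\lim_{n\to\infty}T_\lambda^n(y)\ \text{ exists and is a sign median.} \qquad [2.7]$$

For every other $\lambda>0$, **2.7** fails for some finite-dimensional norm, data cloud and $y$. The sign median is unique if $\gamma>0$.

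The condition $\gamma>0$ means that no subset of the data carries exactly half of the weight. It holds, for instance, for an odd number of equally weighted points. If it holds and the median is not a data point, **2.6** shows that $T^n(y)$ converges geometrically.

## 3. Speed

Let $y_n=T^n(y_0)$. Call an iterate a *$\delta$-near miss* if it is not a data point but lies at distance less than $\delta$ from one.

**Bound on the Number of Steps.** Let $M$ be any sign median, $\delta>0$ and $0<\varepsilon\le\min_i f_i$. Suppose that $D(y_N)\le1-\varepsilon$, that $\|y_N-M\|\ge\delta$, and that none of $y_0,\dots,y_{N-1}$ is a $\delta$-near miss. Then

$$N\le\frac{2000}{\varepsilon}\left(1+\log\frac{\|y_0-M\|}{\delta}\right). \qquad [3.1]$$

For larger $\varepsilon$, the bound applies with $\min_i f_i$ in its place. We have not optimized the constant. Example 2 shows that two data points already attain the order of **3.1**, and that the hypothesis on near misses cannot be dropped.

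For the Euclidean norm, $C$ has a subgradient of length $\rho(y)$ at $y$, so $C(y)-C(M)\le\rho(y)\|y-M\|$. In the absence of $\delta$-near misses, the excess cost is thus at most $\max(\varepsilon\|y_0-M\|,\delta)$ once $N$ exceeds the bound in **3.1**.

For comparison, the estimate of Beck and Sabach (6) for the excess cost has order $A^*\|y_0-M\|^2/N$, where $A^*$ bounds $A(y_n)$ along the orbit. Staying at distance $\delta$ from the data gives $A^*=1/\delta$. Their estimate then requires a number of steps that is linear in $\|y_0-M\|/\delta$, whereas **3.1** is logarithmic in this ratio.

## 4. Examples

**Example 1. The Cost Can Increase.** Take the standard basis of $\mathbb R^m$, $m\ge3$, with equal weights and the $\ell_1$-norm. Then $C(0)=1$. The point $T(0)$ is the centroid, which is a sign median. Like every point of the convex hull, it has cost $2-2/m$. This step raises the depth from 0 to 1 and, for large $m$, nearly doubles the cost.

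**Example 2. Two Points.** In any normed space, take $x_1=0$ and $\|x_2\|=1$, with $f_1=(1-\varepsilon)/2$, $f_2=(1+\varepsilon)/2$ and $0<\varepsilon\le1/3$. The only sign median is $M=x_2$. Put $Q=f_2/f_1\le e^{3\varepsilon}$, and identify $tx_2$ with $t$.

For $0<t<1$ the depth is $1-\varepsilon$, and $T$ multiplies $t/(1-t)$ by $Q$. Starting from $y_0=1/2$,

$$\|y_n-M\|=(1+Q^n)^{-1}\ge e^{-3\varepsilon n}\|y_0-M\|.$$

For $\delta\le1/2$, the hypotheses of **3.1** therefore hold for every $N\le(3\varepsilon)^{-1}\log(\|y_0-M\|/\delta)$. If instead $y_0>0$ is sufficiently small, the iterates stay in $(0,1/2)$ for arbitrarily many steps. So near misses must be excluded.

Now let $\lambda<1/2$, and choose $\varepsilon$ so small that $\lambda Q<1-\lambda$. For $t<0$ we have $0<T(t)<Q|t|$, and hence

$$(1-\lambda)t<T_\lambda(t)<0.$$

From any negative start the iterates converge to $x_1$, which is not a sign median. Thus **2.7** fails for $\lambda<1/2$.

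**Example 3. Long Steps.** Give $\mathbb R^d$, $d\ge2$, the maximum norm, and let $0<\beta<1$. Let $x_j$ have coordinate $j$ equal to 1 and all other coordinates equal to $-\beta$. Take the $2d$ points $\pm x_j$ with equal weights. The average of $x_1,\dots,x_d$ is $\mu\mathbf 1$, where $\mathbf 1=(1,\dots,1)$ and $\mu=\{1-(d-1)\beta\}/d$. Given $\lambda>1$, choose $\beta$ and $d$ so that $\mu<0$ and $\lambda(1-\mu)>2$.

For $t>0$, the distance from $t\mathbf 1$ to each $-x_j$ is $1+t$. Its distance to each $x_j$ is $\alpha=\max(|1-t|,\beta+t)<1+t$. Hence $T(t\mathbf 1)=G(t)\mathbf 1$, where $G$ is odd and

$$G(t)=\mu\,\frac{1+t-\alpha}{1+t+\alpha}<0\qquad(t>0).$$

The $T_\lambda$-orbit of any $t\mathbf 1\ne0$ therefore alternates in sign and never vanishes, so its only possible limit is 0. But for $|t|\le(1-\beta)/2$ we have $G(t)=\mu t$, and $T_\lambda$ multiplies $|t|$ by $\lambda(1-\mu)-1>1$. Thus **2.7** fails for $\lambda>1$.

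## 5. Proofs of 2.5–2.7

A linear functional $\varphi$ *supports* a vector $v$ if $\|\varphi\|=1$ and $\varphi(v)=\|v\|$. One exists for every $v$, by the Hahn–Banach theorem. Define

$$u_i(y)=\frac{x_i-y}{d_i(y)}\quad(y\ne x_i),\qquad u_i(x_i)=-\frac{R(x_i)}{\max\{f_i,\|R(x_i)\|\}},$$

and put $S(y)=\sum_i f_iu_i(y)$. For all $y$ and $i$,

$$\|u_i(y)\|\le1,\quad x_i-y=d_i(y)u_i(y),\quad \|S(y)\|=\rho(y),\quad T(y)=y+\frac{S(y)}{A(y)}. \qquad [5.1]$$

Consider two points $y\ne y'$, and put $s=y'-y$ and $\sigma=\|s\|$. Unprimed quantities are evaluated at $y$ and primed ones at $y'$. Because $d_iu_i=s+d_i'u_i'$,

$$u_i'-u_i=\frac{(d_i-d_i')u_i'-s}{d_i}\qquad(x_i\ne y). \qquad [5.2]$$

This is the identity behind the Dunkl–Williams inequality (11). It implies that

$$\varphi(u_i-u_i')\ge0\quad\text{for all }i,\text{ whenever }\varphi\text{ supports }y'-y. \qquad [5.3]$$

Indeed, for $x_i\ne y$ use $|d_i-d_i'|\le\sigma$ in **5.2**, and for $x_i=y$ use $\varphi(u_i')=-1$.

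**Proof of 2.5.** Let $y'=T_\lambda(y)$, so that $As=\lambda S$ and $A\sigma=\lambda\rho>0$. If $y=x_k$, then $u_k=-R/\|R\|=-s/\sigma=u_k'$. Whether or not $y$ is a data point, summing **5.2** therefore gives

$$S'=(1-\lambda)S+\sum_{x_i\ne y}\frac{f_i}{d_i}(d_i-d_i')u_i'.$$

Let $\varphi$ support $S'$. Put $a_i=(d_i-d_i')/\sigma$ and $b_i=\varphi(u_i')$, both of which lie in $[-1,1]$. Applying $\varphi$ and using $\varphi(S)\le\rho$, we obtain

$$\rho-\rho'\ \ge\ \sigma\sum_{x_i\ne y}\frac{f_i}{d_i}(1-a_ib_i)\ \ge\ 0. \qquad [5.4]$$

This proves the inequality in **2.5**. We also have

$$C-C'=\sigma\sum_i f_ia_i,\qquad \rho'=\sum_i f_ib_i. \qquad [5.5]$$

Suppose that $\rho'=\rho$. By **5.4**, $a_i=b_i=\pm1$ whenever $x_i\ne y$. If $y$ is not a data point, **5.5** gives $C-C'=\sigma\rho>0$. If $y=x_k$, then $a_k=-1$, and there are two possibilities.

* If $a_i=1$ for all $i\ne k$, then $C-C'=\sigma(1-2f_k)$. This is positive, because $f_k<\|R\|\le1-f_k$.
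* If $a_i=b_i=-1$ for some $i\ne k$, then $\varphi(s)=\varphi(y'-x_i)-\varphi(y-x_i)\ge d_i'-d_i=\sigma$. Hence $b_k=-1=a_k$, and again $C-C'=\sigma\rho>0$.

Finally, $\rho'=\rho$ forces $|d_i-d_i'|=\sigma$ for all $i$. For a strictly convex norm, this puts all the data on the line through $y$ and $y'$.

**Proof of 2.6.** Write $v_i=u_i(M)$ and $c_i=d_i(M)$, so that $\sum_i f_iv_i=0$. Let $y'=T(y)$, $\ell=\|y-M\|$ and $\ell'=\|y'-M\|$. Put $z_i=d_i-c_i$, and note that $|z_i|\le\ell$. By **5.1**,

$$A(y'-M)=A(y-M)+S-\sum_i f_iv_i=-\sum_{x_i\ne y}\frac{f_i}{d_i}z_iv_i+f_k(u_k-v_k), \qquad [5.6]$$

where the last term is present only if $y=x_k$. Let $\psi$ support $y'-M$.

If $y=x_k$, we need only show that $\ell'\le\ell$, and we may assume $y'\notin\{y,M\}$. Then $u_k=u_k'$ as above, and **5.3** for the pair $M,y'$ gives $\psi(u_k-v_k)\le0$. Applying $\psi$ to **5.6** yields $A\ell'\le A\ell$.

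If $y$ is not a data point, applying $\psi$ to **5.6** yields

$$A(\ell-\ell')=\sum_i\frac{f_i}{d_i}\,g_i,\qquad g_i=\ell+z_i\psi(v_i). \qquad [5.7]$$

Here $g_i\ge\ell\{1-|\psi(v_i)|\}$. Choose signs $\theta_i=\pm1$ with $\theta_i\psi(v_i)=|\psi(v_i)|$. Since $\sum_i f_i\psi(v_i)=0$,

$$\gamma\le\Big|\sum_i f_i\{\theta_i-\psi(v_i)\}\Big|\le\sum_i f_i\{1-|\psi(v_i)|\}.$$

Thus $A(\ell-\ell')\ge\gamma\ell/\max_i d_i$. Since $A\le1/\min_i d_i$, **2.6** follows.

**Proof of 2.7.** Let $1/2\le\lambda\le1$ and $y_n=T_\lambda^n(y_0)$. Put $\rho_n=\rho(y_n)$ and $\sigma_n=\|y_{n+1}-y_n\|$. We may assume that no $y_n$ is a sign median. By **2.5** the orbit never visits a point twice, so it eventually avoids the data. It stays in the convex hull of $y_0$ and the data. This set is compact; let $\Delta$ be its diameter.

For $a,b\in[-1,1]$ we have $b-a\le1-ab$, because $(1+a)(1-b)\ge0$. At any step that does not start at a data point, **5.4** and **5.5** therefore give

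$$\sigma\rho'-(C-C')\le\sigma\sum_i f_i(1-a_ib_i)\le\Delta(\rho-\rho').$$

So the nonnegative function $C+\Delta\rho$ decreases by at least $\sigma\rho'$ at such a step. It follows that

$$\sum_n\sigma_n\rho_{n+1}<\infty. \qquad [5.8]$$

Suppose first that $\rho_n\to0$, and let $y^*$ be a cluster point of the orbit. We have

$$\Big\|\sum_{x_i\ne y^*}f_iu_i(y_n)\Big\|\le\rho_n+f(y^*).$$

Passing to the limit along a subsequence shows that $y^*$ is a sign median. By **2.6** and the convexity of the norm, $\|y_n-y^*\|$ is nonincreasing. Hence $y_n\to y^*$.

Otherwise $\rho_n$ decreases to a positive limit. Then $\sum\sigma_n<\infty$ by **5.8**, so $y_n$ converges. Since $A(y_n)=\lambda\rho_n/\sigma_n\to\infty$, the limit is a data point $x_k$. We adapt Kuhn's repulsion argument (3) to show that $x_k$ is a sign median. As $n\to\infty$,

$$A(y_n)\{T(y_n)-x_k\}=\sum_{i\ne k}f_i\frac{x_i-x_k}{d_i(y_n)}\to R(x_k),\qquad A(y_n)d_k(y_n)\to f_k .$$

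Let $\chi$ support $R(x_k)$, and put $\xi_n=\chi(y_n-x_k)$. If $\|R(x_k)\|>f_k$, then $\chi(T(y_n)-x_k)>d_k(y_n)\ge|\xi_n|$ for large $n$. Because $1/2\le\lambda\le1$,

$$\xi_{n+1}>(1-\lambda)\xi_n+\lambda|\xi_n|\ge\max(\xi_n,0).$$

Thus $\xi_n$ is eventually positive and increasing, which contradicts $\xi_n\to0$. This proves **2.7**. Examples 2 and 3 cover all other values of $\lambda$.

For uniqueness, let $y\ne y'$ be sign medians, and let $\varphi$ support $y'-y$. Since $S=S'=0$, equality holds in **5.3** for every $i$. Then $\varphi(u_i')=\pm1$ for every $i$, by **5.2** if $x_i\ne y$ and directly if $x_i=y$. As $\sum_i f_i\varphi(u_i')=0$, we get $\gamma=0$.

## 6. Proof of 3.1

The idea is to play **5.4** against **5.7**. If the depth hardly changes, the distances to the data must change at almost full speed. If the distance to $M$ hardly changes, they cannot keep doing so.

Put $\ell_0=\|y_0-M\|$, $L=1+\log(\ell_0/\delta)$ and $\kappa=1/100$. We use the notation of Section 5 with $\lambda=1$ and $y=y_n$, and each prime now advances $n$ by one. By **2.5** and **2.6**, we have $\varepsilon\le\rho\le1$ and $\ell\ge\delta$ for all $n\le N$. Put

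$$q=\rho-\rho',\qquad p=A(\ell-\ell').$$

Call step $n$, $0\le n<N$, *idle* if $y_n$ is not a data point and

$$q<\kappa\min(\varepsilon,\rho^2),\qquad \ell-\ell'<\kappa\varepsilon\ell,\qquad p<\kappa\varepsilon. \qquad [6.1]$$

We show that at most $601L/\varepsilon$ steps are not idle, and that no three consecutive steps are idle. This gives $N\le3\cdot601L/\varepsilon+2$, which implies **3.1**.

**Counting the Steps That Are Not Idle.** By **2.5**, at most $m\le1/\varepsilon$ steps start at data points. Consider the other steps.

If the first inequality in **6.1** fails, then either $\rho$ decreases by at least $\kappa\varepsilon$ or $1/\rho$ increases by at least $\kappa$. This happens at most $2/(\kappa\varepsilon)$ times.

If the second fails, $\log\ell$ decreases by at least $\kappa\varepsilon$. This happens at most $(L-1)/(\kappa\varepsilon)$ times.

If the third fails, then

$$\sum_i f_i\min\{1,(\ell-\ell')/d_i\}\ge\kappa\varepsilon, \qquad [6.2]$$

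because this sum either equals $p$ or contains a term $f_i\ge\varepsilon$. Now $d_i\ge\delta$ by hypothesis, and $d_i\ge|\ell-c_i|$ by the triangle inequality. Hence $\max(\delta,|t-c_i|)\le d_i+\ell-\ell'$ for $\ell'\le t\le\ell$, and

$$\min\Big\{1,\frac{\ell-\ell'}{d_i}\Big\}\le\frac{2(\ell-\ell')}{d_i+\ell-\ell'}\le2\int_{\ell'}^{\ell}\frac{dt}{\max(\delta,|t-c_i|)}.$$

The intervals $[\ell',\ell]$ have disjoint interiors and lie in $[0,\ell_0]$. Moreover,

$$\int_0^{\ell_0}\frac{dt}{\max(\delta,|t-c_i|)}\le2\int_0^{\ell_0}\frac{dt}{\max(\delta,t)}=2L.$$

So **6.2** holds at most $4L/(\kappa\varepsilon)$ times. Since $L\ge1$, the four counts add up to at most $601L/\varepsilon$.

**Estimates for Consecutive Steps.** Suppose that neither $y$ nor $y'$ is a data point. Put $e_i=\sigma-|z_i-z_i'|\ge0$. Since $z_i-z_i'=d_i-d_i'$, **5.4** and **5.7** give

$$\sum_i\frac{f_i}{d_i}e_i\le q,\qquad \sum_i\frac{f_i}{d_i}g_i=p,\qquad g_i\ge\ell-|z_i|\ge0. \qquad [6.3]$$

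The same relations hold with primes. We need two bounds on the change in $z_i$:

$$|z_i-z_i'|\le\ell-\ell'+g_i+g_i'\qquad\text{if }z_iz_i'\ge0\text{ or }\sigma\le\ell, \qquad [6.4]$$

$$|z_i-z_i'|\le\ell-\ell'+2g_i(1+c_i/\ell)\qquad\text{if }z_i\ge0. \qquad [6.5]$$

By **6.3**, the right side of **6.4** is at least $2\ell-|z_i|-|z_i'|$. The quantity $|z_i-z_i'|+|z_i|+|z_i'|$ equals $2\max(|z_i|,|z_i'|)\le2\ell$ when $z_iz_i'\ge0$. Otherwise it equals $2|z_i-z_i'|\le2\sigma$. This proves **6.4**.

For **6.5**, first note that $z_i'-z_i\le\ell-z_i\le g_i$. In the other direction, $d_i'\ge\psi(y'-x_i)=\ell'-c_i\psi(v_i)$, so

$$z_i-z_i'\le\ell-\ell'+c_i\{1+\psi(v_i)\}.$$

Since $0\le z_i\le\ell$, we have $g_i\ge\ell\min\{1,1+\psi(v_i)\}\ge\ell\{1+\psi(v_i)\}/2$. This proves **6.5**. Its proof uses only that $y$ is not a data point, so it also holds one step later.

Finally, put $\tau_i=\min(1,\sigma/d_i)$ and $\nu=\min(\varepsilon,\rho^2)$. Then

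$$\sum_i f_i\tau_i\ge\varepsilon,\qquad \sum_i f_i\tau_i^2\ge\nu. \qquad [6.6]$$

Indeed, if some $\tau_i=1$, both sums are at least $f_i\ge\varepsilon$. Otherwise the first equals $A\sigma=\rho$, and the second is at least $\rho^2$ by Jensen's inequality.

**No Three Consecutive Steps Are Idle.** Suppose that two consecutive steps are idle, and that $\sigma\le\ell$ at the first. By **6.4**,

$$\sigma\le e_i+(\ell-\ell')+g_i+g_i'\qquad\text{for all }i.$$

Multiply by $f_i/(d_i+\sigma)$ and sum. Since $d_i+\sigma\ge\max(d_i,d_i')$ and $\sigma/(d_i+\sigma)\ge\tau_i/2$, relations **6.3** and **6.6** give

$$\varepsilon/2\le q+2p+p'<4\kappa\varepsilon,$$

which is false.

Three consecutive idle steps must therefore have $\sigma>\ell$ and $\sigma'>\ell'$. Recall that $\sigma=e_i+|z_i-z_i'|$. For each $i$, at least one of the following cases applies.

* If $z_i\ge0$, then **6.5** gives $\ell'\le e_i+2g_i(1+c_i/\ell)$.
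* If $z_i'\ge0$, then **6.5** one step later gives $\ell''\le e_i'+2g_i'(1+c_i/\ell')$.
* If both are negative, then **6.4** gives $\ell'\le e_i+g_i+g_i'$.

Since $\ell''\le\ell'\le\ell$, in every case

$$e_i+e_i'+2g_i+2g_i'\ \ge\ \frac{\ell''}{1+c_i/\ell''}\ \ge\ \frac{(\ell'')^2}{c_i+\ell}.$$

Multiply by $f_i/(c_i+\ell)$ and sum, using **6.3** and $c_i+\ell\ge\max(d_i,d_i')$. This yields

$$q+q'+2p+2p'\ge\sum_i f_i\Big(\frac{\ell''}{c_i+\ell}\Big)^2. \qquad [6.7]$$

We estimate the two sides of **6.7**. Because $c_i\le d_i+\ell$ and $\sigma\le\ell+\ell'\le2\ell$,

$$\frac{\ell}{c_i+\ell}\ge\frac{\ell}{d_i+2\ell}\ge\frac{\sigma}{2(d_i+\sigma)}\ge\frac{\tau_i}{4}.$$

Also $\ell''\ge(1-\kappa)^2\ell$ by **6.1**. By **6.6**, the right side of **6.7** is therefore at least

$$(1-\kappa)^4\nu/16\ge(1-4\kappa)\nu/16=6\kappa\nu.$$

On the left side, $q$ and $q'$ are less than $\kappa\nu$ by **6.1**. Since $A\ell<A\sigma=\rho$, the second inequality in **6.1** gives $p<\kappa\varepsilon\rho\le\kappa\nu$. Likewise $p'<\kappa\varepsilon\rho'\le\kappa\nu$. The left side is thus less than $6\kappa\nu$. This contradiction proves **3.1**.

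## 7. Remark

Although a sign median $M$ need not minimize the cost, in every norm it satisfies

$$C(M)\le2\inf_y C(y). \qquad [7.1]$$

By Example 1, no rule with values in the convex hull of the data has a smaller constant for all norms and data.

To prove **7.1**, fix $y$, put $\ell=\|y-M\|$, and let $\varphi$ support $y-M$. With $c_i$, $v_i$ and $d_i$ as before, we have $c_i\varphi(v_i)\ge\ell-d_i$ and $(c_i-d_i)^2\le\ell^2$. Hence

$$c_i(c_i-2d_i)\le\ell^2-d_i^2\le2\ell(\ell-d_i)\le2\ell c_i\varphi(v_i).$$

So $c_i\le2d_i+2\ell\varphi(v_i)$ when $c_i>0$. The same holds when $c_i=0$, since then $d_i=\ell$. Summing with weights $f_i$ and using $\sum_i f_iv_i=0$ gives **7.1**.
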